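# On the Rerouting Distance Between Simple Paths in Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple path in a plane graph can be changed locally by rerouting it along one bounded face. These are the transitions of the Markov chain of Montanari and Penna. We ask how many reroutings are needed to turn one given $st$-path into another. We show that the problem is NP-complete, even in 2-connected subgraphs of the square lattice with $s$ and $t$ on the outer face. If such a subgraph has *no holes*, we give an exact formula that can be evaluated in time $O(n^3)$, for arbitrary terminals and any number of vertex-disjoint paths. In these graphs, keeping the paths simple and disjoint costs nothing: the distance equals the least total area of homotopies that do not cross the terminals. The proof uses embedded discs in three dimensions.

## 1 Introduction

Moving a path across one face is the basic local operation on paths in a plane graph. On the square lattice it is the move of the BFACF algorithm for self-avoiding walks [11]. In the dual graph it corresponds to the single-vertex flip used to sample connected partitions [15]. Montanari and Penna [14] use it to sample simple $st$-paths, and prove that at most $2n^2$ reroutings connect any two such paths.

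We study the minimum number $\rho(x,y)$ of reroutings between two *given* paths. This is the shortest-path metric of their chain. The obvious candidate for $\rho$ is the number of faces between the paths. It is already noted in [14] that nested regions make this count problematic. Indeed, a face may have to be crossed and later crossed back.

The closest earlier work concerns curves that may intersect themselves while they move. Chambers and Wang [3] compute the least area of a homotopy between two simple curves by dynamic programming, and Nie [16] treats non-simple plane curves. This area can exceed the area between the curves [2]. Chambers and Liokumovich [4] convert homotopies into isotopies, but they control the *length* of the curves rather than the area. Our setting has a further constraint, since each vertex has room for only one strand of the path.

For paths in graphs, Matuschke and Peis [12] show that the left/right order on simple $st$-paths is a lattice. Akitaya *et al.* [1] prove that finding a shortest flip sequence between connected partitions is NP-hard when the number of parts belongs to the input. Ito *et al.* [7] study disjoint paths when one step may replace a whole path, and prove that reachability is then PSPACE-complete in planar graphs. To the best of our knowledge, the complexity of computing $\rho$ has not been considered.

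### 1.1 Our Results

Deciding whether $\rho(x,y)$ is at most a given number is NP-complete (Section 4). This holds for 2-connected plane graphs of maximum degree four with $s,t$ on the outer face, and hence for subgraphs of the square lattice with holes. The difficulty comes from *gridlock*: several strands of the path form a ring in which each waits for the next one to move.

In 2-connected subgraphs of the square lattice without holes, $\rho$ equals an explicit quantity $A(x,y)$ defined by winding numbers (Sections 3 and 5). It is given by the recurrence of Chambers and Wang, with one extra condition at the terminals. The distance can therefore be computed in time $O(n^3)$, and a shortest sequence in polynomial time.

The formula also holds for any number of paths that must stay vertex-disjoint. Local chains on disjoint paths can get stuck (see the discussion of [10] in [14]). We show that in hole-free grids homotopy is the only obstruction to reachability.

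The main step is to represent an optimal homotopy by an *embedded* disc in space-time. For this we use the argument of Meeks and Yau [13], which builds on Papakyriakopoulos' proof of Dehn's lemma [17]. We then show that the disc always indicates a legal rerouting.

## 2 Preliminaries

**Plane graphs.** Throughout, $G$ is a simple 2-connected plane graph with $n$ vertices. Every face $\mathsf a$ is thus bounded by a cycle $\partial\mathsf a$. We call $G$ a *hole-free grid* if it is a subgraph of the square lattice and every bounded face is a unit square.

**Linkages.** Fix distinct *terminals* $s_1,t_1,\dots,s_k,t_k$. A *linkage* $x=(x^1,\dots,x^k)$ consists of vertex-disjoint simple paths, where $x^j$ joins $s_j$ to $t_j$. We also regard $x$ as a subgraph of $G$. For $k=1$ it is just an $st$-path.

**Definition 1.** *A linkage $x$ can be* rerouted *along a bounded face $\mathsf a$ if the subgraph $x\cap\partial\mathsf a$ is a single path with at least one edge. The rerouting replaces this path by the rest of $\partial\mathsf a$. The least number of reroutings leading from $x$ to $y$ is denoted by $\rho(x,y)$, and is $\infty$ if there is no such sequence.*

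For $k=1$ this is the operation of [14].

**Colourings.** Suppose that $k=1$ and that $s,t$ lie on the outer face. Split the outer face at $s$ and $t$ into a black part and a white part. Call two faces adjacent if they share an edge. By cycle-cut duality, $st$-paths correspond to black/white colourings of the faces in which both colour classes are connected. The path consists of the edges separating the two colours.

Reroutings are exactly the recolourings of one bounded face that keep both classes connected. Indeed, for such a recolouring planarity forces the black neighbours to be consecutive around the face.

*Example 2.* In a grid with two rows of three squares, let $s,t$ be the bottom corners. In compass notation, let $x=\mathrm{NNEESWSEE}$ and $y=\mathrm{EENWNEESS}$, with black below the path. The colourings differ on the four squares of the side columns.

In four steps the two middle squares could not change colour. The upper one is black, so the right column must become black before the left column changes. This would cut off the lower middle square, which is white. By parity at least six steps are needed, and six suffice by way of the straight path.

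## 3 An Area Formula

Let $p,q$ be subpaths of $x^j,y^j$, respectively, both leading from $u$ to $v$. Let $w$ be the winding number of the closed curve formed by $p$ and the reverse of $q$. The pair $(p,q)$ is *one-sided* if

1. either $w(\mathsf a)\ge0$ for all faces $\mathsf a$, or $w(\mathsf a)\le0$ for all faces $\mathsf a$; and
2. $w$ vanishes at every terminal other than $u$ and $v$.

The *area* of the pair is $\sum_{\mathsf a}|w(\mathsf a)|$.

**Definition 3.** *Consider the sequences $s_j=v_0,v_1,\dots,v_r=t_j$ of vertices that occur in this order on both $x^j$ and $y^j$, and for which every pair $(x^j[v_{i-1},v_i],\,y^j[v_{i-1},v_i])$ is one-sided. Let $A_j$ be the least total area of these pairs, or $\infty$ if there is no such sequence. We set*
$$A(x,y):=A_1+\dots+A_k .$$

For one path with both terminals on the outer face, condition 2 holds automatically and this is the recurrence of [3].

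**Proposition 4.** *$A(x,y)$ can be computed in time $O(n^3)$. If it is finite, it is $O(n^2)$.*

*Proof.* There are $O(n^2)$ candidate pairs $(u,v)$ in total. For each of them, a traversal of the dual graph gives $w$ in time $O(n)$. Each $A_j$ is then the length of a shortest path in an acyclic digraph. For the second claim, note that $|w|\le|p|+|q|$ and that $G$ has $O(n)$ faces. □

## 4 Hardness in Planar Graphs

**Theorem 5.** *Given $st$-paths $x,y$ in a 2-connected plane graph and an integer $d$, it is NP-complete to decide whether $\rho(x,y)\le d$. This remains true if $s,t$ lie on the outer face and the graph is a subgraph of the square lattice (with holes, which count as faces).*

Membership in NP follows from the bound $\rho\le2n^2$ [14, Theorem 5]. We reduce from Vertex Cover in planar graphs, which is NP-complete [5]. As in the reduction of Lubiw and Pathak for triangulations [9], paying at a vertex unlocks the gadgets of its edges. Separators fully occupied by paths also appear as obstructions in [7].

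**The comb.** Let $Q$ be a planar graph with $N$ vertices, none isolated, and let $\tau$ be the size of its smallest vertex cover. In polynomial time we can draw its vertices as disjoint horizontal bars, and each edge as a vertical segment that joins its two bars and meets no other bar [19]. After lengthening the bars slightly, perturbing and rescaling, we may assume that:

- the bar of vertex $i$ is $[l_i,r_i]\times\{2i\}$, with $0<l_i<r_i<1$;
- the edges have distinct abscissae, different from all $l_i$ and $r_i$.

Form a comb with spine $\{0\}\times[1,2N+1]$, *long teeth* $[0,1]\times\{2i+1\}$ for $0\le i\le N$, and *short teeth* $[0,r_i]\times\{2i\}$ for $1\le i\le N$. Thicken it slightly to a polygon $U$. Let $s,t$ be the ends of the left side of $U$, and let $x$ be the rest of its boundary. The outer cycle of our graph consists of the left side and a new $st$-path of two edges drawn around $U$. The side of $x$ containing $U$ is black.

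**Gates.** For an edge $ij$ of $Q$ with $i<j$ and abscissa $\xi$, its *gate* is the boundary of the rectangle $[\xi-\varepsilon,\xi+\varepsilon]\times[2i-1,2j+1]$, for a small $\varepsilon$. The gates and $x$ cut the inside of the outer cycle into black and white *cells*.

Let a gate cross $x$ at $m_1,\dots,m_h$, in cyclic order along the gate. Its arc from $m_g$ to $m_{g+1}$ is *link $g$*. The links are alternately black and white, and each separates two cells of its own colour.

Make $m_g$ a vertex of $x$, with a neighbour $p_g$ just outside the gate and a neighbour $q_g$ just inside. Add the edges $p_gm_{g+1}$ and $q_gm_{g+1}$, drawn along link $g$. The gate itself is not part of the graph. Each cell shrinks slightly and becomes a face, and there are new faces
$$z_g=p_g\,m_g\,q_g\,m_{g+1},$$
called *switches*. The neighbours of $z_g$ are the two cells at link $g-1$ and the two cells at link $g$.

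Let $y$ be obtained from $x$ by replacing $p_gm_gq_g$ with $p_gm_{g+1}q_g$, for all $g$ and all gates. It is again a simple path. Only the switches change colour: $z_g$ has the colour of link $g$ in $x$, and that of link $g-1$ in $y$.

**Padding.** A cell of short tooth $i$ is *free* if it lies inside, or to the right of, the leftmost gate of an edge at $i$. The rightmost free cell is the *tip* of $i$. All other cells, black or white, are *rigid*. By the visibility property, the free cells at the gate of $ij$ belong to teeth $i$ and $j$, and both teeth occur.

Deleting the vertices $m_g$ of all gates cuts $x$ into *wires*, each between a black cell and a white cell. Subdivide each wire into three edges. To *pad* a wire on one side is to glue a ladder of square faces to its middle edge, inside the cell on that side.

Let $F$ be the number of cells and switches, and put $W=F+1$ and $B=2W(N+1)$.

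- Pad the wire of each tip with $W$ squares on its black side.
- Pad each wire between two rigid cells with $B$ squares on both sides.

Every white cell borders a long tooth. Hence every rigid cell has a wire padded on both sides.

The resulting graph has polynomial size and maximum degree four. It is 2-connected, as it arises from a cycle by adding ears.

**Lemma 6.** $\rho(x,y)<2W(\tau+1)$.

*Proof.* Let $S$ be a minimum vertex cover. We proceed in three phases.

First retract tooth $i$ for each $i\in S$. Whiten the $W$ squares at its tip, starting from the wire. Then whiten its free cells and the black switches between them, from right to left, ending with the black switch to the left of the leftmost free cell. Both colour classes stay connected. Call link $g$ *open* if $z_g$ was whitened. Every gate now has an open link, and the cells at the other links have their original colours.

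Next consider a gate with an open link $g$, and visit $z_{g-1},z_{g-2},\dots,z_{g+1}$ in this cyclic order. If link $b$ or link $b-1$ is open, then $z_b$ is white and we leave it unchanged. Otherwise we recolour $z_b$. This is legal, because $z_{b+1}$ already has the colour of link $b$ and so connects the two cells at that link, while the cells at link $b-1$ have the new colour of $z_b$.

After treating all gates, we have the colouring obtained from $y$ by retracting the teeth in $S$. The third phase reverses that retraction.

Each cell and switch is recoloured at most twice. The total is at most $2W\tau+2F$. □

**Lemma 7.** $\rho(x,y)\ge2W\tau$.

*Proof.* By Lemma 6, a shortest sequence has fewer than $B$ steps. The padding of a wire has no neighbours other than the two cells at that wire. Thus, whenever these two cells have the same colour, all of the padding has that colour, by connectivity.

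No rigid cell ever changes colour, since the first such change would require $B$ earlier steps. Let $S$ be the set of vertices whose tip is white at some time. The $W$ squares at such a tip are recoloured at least twice each. It suffices to show that $S$ is a vertex cover.

Let $i\notin S$. At all times the tip of $i$ is joined by black faces to the black part of the outer face. The originally white cells stay white. So a black dual path can pass between two cells only through a switch, and these two cells then lie at one link. The path must therefore visit every free cell of tooth $i$, and all these cells stay black.

Suppose that $ij$ is an edge with $i,j\notin S$. Then no cell at its gate ever changes colour. Let $z_g$ be the first switch of this gate to be recoloured. Just before that step, the current path meets $\partial z_g$ in $p_gm_gq_g$ and in the isolated vertex $m_{g+1}$. It cannot be rerouted along $z_g$, a contradiction. □

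*Proof (of Theorem 5).* The two lemmas give $\tau=\lfloor\rho(x,y)/(2W)\rfloor$. A plane graph of maximum degree four has an orthogonal grid drawing with the same embedding and polynomial size, computable in polynomial time [18]. Such a drawing only subdivides edges, which does not change $\rho$. □

## 5 The Exact Distance in Hole-Free Grids

**Theorem 8.** *For any two linkages $x,y$ with the same terminals in a 2-connected plane graph, $\rho(x,y)\ge A(x,y)$. If the graph is a hole-free grid, then*
$$\rho(x,y)=A(x,y).$$

The grid assumption is used only in Lemma 15. All maps below are piecewise linear.

**Sweeps.** Add a point $\infty$ to the plane. Choose a *centre* in each face, taking $\infty$ for the outer face. Draw the dual graph on the centres, so that each dual edge crosses its primal edge at the midpoint. The dual face around a vertex $v$ is a closed disc $R_v$. Let $X$ be the sphere minus a small open disc around each terminal, and truncate all paths to $X$.

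A *sweep* from $x^j$ to $y^j$ is a homotopy $[0,1]^2\to X\setminus\{\infty\}$ between them that is a local homeomorphism near every preimage of a centre. The two ends may slide along their boundary circles. The moving curve may cross itself and the other paths. The *cost* of the sweep is the number of preimages of centres.

Let $\sigma_j$ be the least cost of a sweep, or $\infty$ if there is none, and put $\sigma(x,y)=\sum_j\sigma_j$.

**Lemma 9.** $\sigma(x,y)\le\rho(x,y)$ *and* $\sigma(x,y)\le A(x,y)$.

The proof is in Appendix A.1. If $\sigma(x,y)=\infty$, Theorem 8 follows. We assume from now on that $\sigma(x,y)$ is finite.

### 5.1 From Sweeps to Embedded Discs

Let $M=X\times[0,1]$. The vertical segment over a centre is a *pole*. The rectangle over the dual of an edge $e$ is the *wall* of $e$.

A *spanning disc* for $j$ is a possibly self-intersecting disc in $M$ that is transverse to the poles and misses the pole of $\infty$. Its boundary consists of $x^j\times\{0\}$, $y^j\times\{1\}$, and one arc in each of the two annuli over the circles of $s_j$ and $t_j$. Its crossings with the poles are its *nodes*.

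Recording time as the last coordinate turns a sweep into a spanning disc. Conversely, a spanning disc, flattened near its nodes, projects to a sweep. So $\sigma_j$ is the least number of nodes of a spanning disc for $j$.

The next lemma is a counting version of the theorem of Meeks and Yau [13]; see also [8]. We do not claim it as new, and we include a proof in Appendix A.2.

**Lemma 10.** *Let $Y$ be a compact orientable 3-manifold, $K\subset Y$ a properly embedded 1-manifold, and $C\subset\partial Y\setminus K$ a simple closed curve. If $C$ bounds a possibly self-intersecting disc that crosses $K$ transversally $m$ times, then it bounds a properly embedded disc that crosses $K$ transversally at most $m$ times.*

We now normalize the discs, using standard exchanges from the theory of normal surfaces [8].

**Lemma 11.** *There are pairwise disjoint embedded spanning discs $\Sigma^1,\dots,\Sigma^k$, transverse to the walls, such that $\Sigma^j$ has $\sigma_j$ nodes. No arc in which they meet a wall has both ends on the same pole.*

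*Proof.* Apply Lemma 10 to $M$ minus a thin neighbourhood of the pole of $\infty$, with $K$ the union of the other poles. This gives embedded discs with $\sigma_j$ nodes. Their boundaries are disjoint, so in general position they meet in circles that miss the poles.

Suppose that $\Sigma^1,\dots,\Sigma^{j-1}$ are disjoint and that one of them, $\Sigma^i$, meets $\Sigma^j$. Take a circle of intersection that is innermost on $\Sigma^i$. It bounds discs $E\subset\Sigma^i$ and $E'\subset\Sigma^j$. The disc $E$ has no more nodes than $E'$, as otherwise replacing $E$ by $E'$ would contradict the minimality of $\sigma_i$. Replace $E'$ in $\Sigma^j$ by a parallel copy of $E$. The new disc is embedded, has no more nodes, and meets the earlier discs in fewer circles. Repeating this makes all discs disjoint.

Make the discs transverse to the walls. An arc with both ends on one pole would cut a half-disc off its wall. An ambient isotopy pushing this half-disc across the pole would remove at least two nodes and create none, contradicting minimality. □

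Let $\Gamma$ be the graph formed by the arcs in which these discs meet the walls. Closed curves inside a wall are ignored.

If $e\in x$, the bottom side of its wall contains one point of $\Gamma$, the *foot* of $e$. If $e\in y$, the top side contains one point, the *head* of $e$. Each foot or head is the end of exactly one arc. Each node is the end of exactly one arc in every wall at its pole. By Lemma 11, every arc joins two different sides of its wall.

An edge $e\in x$ is *idle* if the arc from its foot ends at its head. Otherwise the arc ends on the pole of a bounded face $\mathsf a$ at $e$, and we say that $e$ *points into* $\mathsf a$.

On the cylinder $Z_v=\partial R_v\times[0,1]$, the graph $\Gamma$ consists of disjoint curves, which never reverse their direction around $v$. A vertex $v\in x$ is *fixed* if a curve on $Z_v$ joins a foot to a head, and *moving* otherwise. Terminals are fixed, since their cylinders have exactly one foot and one head.

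**Lemma 12.**

(a) *If $e$ points into $\mathsf a$, the arc from its foot ends at the lowest node on the pole of $\mathsf a$.*

(b) *A curve on $Z_v$ that starts at a foot visits only lowest nodes, until it ends or again enters the wall of an edge of $x$.*

(c) *If $v$ is moving, both edges of $x$ at $v$ point to the same side of $x$, the* front *of $v$. The curve joining their feet contains the lowest node of every face at $v$ on that side.*

(d) *If $v$ is fixed, every curve on $Z_v$ joins a foot to a head.*

*Proof.* For (a), a lower node would be trapped in the corner cut off by the arc, and its own arc would have to return to the same pole. Likewise, in a wall without a foot, an arc from the lowest node of one pole to the other pole must end at the lowest node there. This gives (b).

If $v$ is moving, its two feet are joined by a curve. Say it runs counterclockwise from the edge $e'$ to the edge $e''$. Then both edges point into the counterclockwise sector from $e'$ to $e''$, and (b) gives the rest of (c).

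If $v$ is fixed, a second foot, when present, can only be joined to the second head. A closed curve would go around the cylinder and separate the feet from the heads. This proves (d). □

**Necks.** Let $v$ be a fixed inner vertex of $x^j$. Pushing a foot-to-head curve slightly off $Z_v$ within $\Sigma^j$ shows that $v\in y^j$, and that $(v,0)$ and $(v,1)$ are joined by an arc of $\Sigma^j$ over the interior of $R_v$. We call this arc the *neck* of $v$. It separates $\Sigma^j$, and it is disjoint from $\Gamma$ and from the other necks.

**Lemma 13.** $A(x,y)\le\sigma(x,y)$.

*Proof.* The necks are disjoint arcs in a disc, so the fixed vertices occur in the same order on $x^j$ and $y^j$. The necks cut $\Sigma^j$ into pieces. Consider the piece between consecutive fixed vertices $u$ and $v$.

We claim that the part of $\Gamma$ in this piece is connected. Consecutive feet are joined on the cylinder of their common vertex, and so are consecutive heads. At $u$, a foot of the piece is joined to a head. Finally, every node is connected to a foot or a head. Otherwise we could follow arcs of $\Gamma$ over a dual path to $\infty$, whose pole has no node.

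Choose a positive side of $\Sigma^j$, and give each node a sign according to the side that its pole enters when going up. An arc between two poles separates the top of its wall from the bottom, so its two ends have the same sign. Feet and heads are leaves of $\Gamma$. Hence all nodes of the piece have the same sign.

The boundary of the piece projects to $x^j[u,v]$ followed by the reverse of $y^j[u,v]$, up to loops in the interiors of $R_u$ and $R_v$. Its winding number at a centre is the signed number of nodes of the piece on that pole. Its winding number at a terminal other than $u,v$ is zero, since the projected piece misses that terminal and $\infty$. Thus the pair of subpaths is one-sided, and its area is the number of nodes of the piece. Summing over all pieces proves the lemma. □

### 5.2 Finding a Legal Rerouting

Call a face *good* if some edge of $x$ points into it and $x$ can be rerouted along it. The next lemma shows that gridlock is the only possible obstacle: whatever blocks a strand must itself be moving away.

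**Lemma 14.** *Suppose that no face is good. Let $e$ point into $\mathsf a$, and let $u$ be a vertex of $x\cap\partial\mathsf a$ outside the component containing $e$. Then $u$ is moving and $\mathsf a$ is not at its front.*

*Proof.* Suppose otherwise. By Lemma 12, there is a path in $\Gamma$ from the foot of $e$ to the lowest node of $\mathsf a$, and on along $Z_u$ to the foot of an edge at $u$. So $e$ and $u$ lie on the same path $x^j$. No neck separates the two feet, so all vertices strictly between the midpoint of $e$ and $u$ are moving. Hence all edges from $e$ to $u$ point to the same side of $x^j$.

Let $J$ be the simple closed curve that runs from the midpoint of $e$ to the centre of $\mathsf a$, on through $\mathsf a$ to $u$, and back along $x^j$. Let $P$ be the closed disc bounded by $J$ on the sphere into which those edges point.

*The interior of $P$ misses $x$.* Close up the above path of $\Gamma$ along $x^j\times\{0\}$. This is a loop in the disc $\Sigma^j$, so its projection $J'$ is contractible in $X$. There are two cases.

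- If $u$ is not a terminal, then $J$ and $J'$ differ only within the disc $R_u\subset X$. So $J$ is contractible in $X$ too.
- If $u$ is a terminal, then by Lemma 12(b) the curve from its foot reaches the lowest node of $\mathsf a$ before completing a turn. So $J'$ is simple, and it arises from $J$ by cutting off the corner of $P$ at $u$.

A contractible simple closed curve in $X$ bounds a disc in $X$. In both cases, therefore, one of the two open sides of $J$ contains no terminal. The side opposite to $P$ does contain one, namely the terminal reached by following $x^j$ from the midpoint of $e$ away from $u$. So the interior of $P$ contains no terminal. Every point of $x\setminus J$ is joined to a terminal within $x\setminus J$, and the claim follows.

*The disc $P$ contains a good face.* Call a closed disc bounded by a cycle of $G$ a *pocket* if its intersection with $x$ is a subpath of that cycle with at least one edge, and all edges of this subpath point into the disc.

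One of the two arcs of $\partial\mathsf a$ from the midpoint of $e$ to $u$ lies in $P$. By the choice of $u$, it is not contained in $x$. It thus has a subpath that meets $x$ exactly in its two ends. Together with the part of $x^j$ between these ends, this subpath bounds a pocket inside $P$.

If a pocket has more than one face, then by 2-connectivity some path through its interior joins two distinct boundary vertices. One of the two resulting parts is again a pocket. If both ends of the path are on $x$, take the part bounded by the path and $x$. Otherwise take any part containing an edge of $x$. A minimal pocket is therefore a single face. This face is good, a contradiction. □

**Lemma 15.** *If $G$ is a hole-free grid and $x\ne y$, then some face is good.*

*Proof.* If all edges were idle, each $x^j$ would be contained in $y^j$, and so $x=y$. After rotating the grid, we may thus assume that some horizontal edge points upwards. Let $e$ be a highest such edge, and let $\mathsf a$ be the square above it.

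Suppose that no face is good. Then $x\cap\partial\mathsf a$ is disconnected, so some upper corner $u$ of $\mathsf a$ lies on $x$ outside the component of $e$. In particular, $x$ does not use the edge going down from $u$.

By Lemma 14, $u$ is moving and $\mathsf a$ is not at its front. The two edges of $x$ at $u$ go left, up or right, so one of them is horizontal. Since the downward edge is unused, the lower side of this horizontal edge is the side of $x$ on which $\mathsf a$ lies. Hence the edge points upwards. It is higher than $e$, a contradiction. □

*Proof (of Theorem 8).* Lemmas 9 and 13 give $A=\sigma\le\rho$. For hole-free grids we prove $\rho\le\sigma$ by induction on $\sigma$.

Let $x\ne y$. By Lemma 15, some edge $e$, say of $x^j$, points into a good face $\mathsf a$. Let $x'$ be the result of rerouting $x$ along $\mathsf a$. Remove from $\Sigma^j$ a thin neighbourhood of the arc that starts at the foot of $e$. What remains is a disc with $\sigma_j-1$ nodes. Its new bottom side projects to $x^j$ with a finger pushed from $e$ across the centre of $\mathsf a$.

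Within the closed face $\mathsf a$, this curve can be deformed into the rerouted path without crossing the centre, its ends sliding if necessary. Thus $\sigma(x',y)\le\sigma(x,y)-1$, and by induction
$$\rho(x,y)\le1+\rho(x',y)\le\sigma(x,y).\qquad\square$$

**Corollary 16.** *In a hole-free grid, for any number of paths, $\rho(x,y)$ can be computed in time $O(n^3)$. It is finite if and only if each $x^j$ is homotopic to $y^j$ in $X\setminus\{\infty\}$, with sliding ends. In that case a shortest sequence of reroutings can be found in polynomial time.*

*Proof.* The first two claims follow from $\rho=A=\sigma$ and Proposition 4. For the last, repeatedly try all faces and take a rerouting that lowers $A$. □

## 6 Conclusion

The rerouting distance is NP-hard to compute in 2-connected subgraphs of the square lattice, and it is a homotopy area when the subgraph has no holes. The difference comes from gridlock. A ring of strands can block itself in a general plane graph, while in a hole-free grid such a ring would need a highest strand moving up.

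We do not know whether the problem stays hard for triangulations of bounded degree, or whether $\rho$ can be approximated within a constant factor in general. Our results concern distances and give no upper bound on mixing times. It would be interesting to see whether the explicit metric helps in coupling arguments, especially for several disjoint paths.

## References

1. Akitaya, H.A., Jones, M.D., Korman, M., Korten, O., Meierfrankenfeld, C., Munje, M.J., Souvaine, D.L., Thramann, M., Tóth, C.D.: Reconfiguration of connected graph partitions. arXiv:1902.10765
2. Chambers, E.W., Vejdemo-Johansson, M.: Computing minimum area homologies. arXiv:1410.2320
3. Chambers, E.W., Wang, Y.: Measuring similarity between curves on 2-manifolds via homotopy area. In: SoCG (2013). arXiv:1303.7427
4. Chambers, G.R., Liokumovich, Y.: Converting homotopies to isotopies and dividing homotopies in half in an effective way. arXiv:1311.0779
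5. Garey, M.R., Johnson, D.S., Stockmeyer, L.: Some simplified NP-complete graph problems. Theor. Comput. Sci. 1(3), 237–267 (1976)
6. Hatcher, A.: Notes on basic 3-manifold topology. Lecture notes, Cornell University
7. Ito, T., Iwamasa, Y., Kakimura, N., Kobayashi, Y., Maezawa, S., Nozaki, Y., Okamoto, Y., Ozeki, K.: Rerouting planar curves and disjoint paths. In: ICALP (2023). arXiv:2210.11778
8. Jaco, W., Rubinstein, J.H.: PL minimal surfaces in 3-manifolds. J. Differential Geom. 27(3), 493–524 (1988)
9. Lubiw, A., Pathak, V.: Flip distance between two triangulations of a point-set is NP-complete. arXiv:1205.2425
10. Luby, M., Randall, D., Sinclair, A.: Markov chain algorithms for planar lattice structures. SIAM J. Comput. 31(1), 167–192 (2001)
11. Madras, N., Slade, G.: The Self-Avoiding Walk. Birkhäuser (1993)
12. Matuschke, J., Peis, B.: Lattices and maximum flow algorithms in planar graphs. In: WG (2010). arXiv:1211.2189
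13. Meeks, W.H., Yau, S.T.: The classical Plateau problem and the topology of three-dimensional manifolds. Topology 21(4), 409–442 (1982)
14. Montanari, S., Penna, P.: On sampling simple paths in planar graphs according to their lengths. In: MFCS (2015)
15. Najt, E., DeFord, D., Solomon, J.: Complexity and geometry of sampling connected graph partitions. arXiv:1908.08881
16. Nie, Z.: On the minimum area of null homotopies of curves traced twice. arXiv:1412.0101
17. Papakyriakopoulos, C.D.: On Dehn's lemma and the asphericity of knots. Ann. of Math. 66(1), 1–26 (1957)
18. Tamassia, R.: On embedding a graph in the grid with the minimum number of bends. SIAM J. Comput. 16(3), 421–444 (1987)
19. Tamassia, R., Tollis, I.G.: A unified approach to visibility representations of planar graphs. Discrete Comput. Geom. 1, 321–341 (1986)

## A Postponed Proofs

### A.1 Lemma 9

*Proof.* A rerouting is a sweep of cost one for one path. Concatenating these sweeps gives $\sigma\le\rho$.

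For $\sigma\le A$, let $(p,q)$ be a one-sided pair with ends $u,v$. By symmetry, assume $w\ge0$. Remove small discs around $u$ and $v$ from the sphere, and pass to the universal cover of the resulting annulus, which is a strip.

The lifts of $p$ are disjoint arcs across the strip. Number the regions between them by consecutive integers, increasing from the right of a lift to its left, and call this function $h_p$. Define $h_q$ in the same way. The difference $h_p-h_q$ is invariant under deck transformations and has the same jumps as $w$. After adding a constant to $h_q$, we therefore have $h_p-h_q=w$.

Let $\tilde p$ and $\tilde q$ be the lifts bounding $\{h_p\ge1\}$ and $\{h_q\ge1\}$. Since $w\ge0$, the second set is contained in the first. The two simple arcs thus do not cross, and the region between them is a chain of discs. Move $\tilde p$ to $\tilde q$ by sweeping each of these discs once.

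On the lifts of a point $z\notin p\cup q$, the function $h_p$ takes every integer value exactly once. A lift of $z$ is swept precisely when $1\le h_p\le w(z)$. So the projected homotopy passes over $z$ exactly $w(z)$ times. Its cost is the area of the pair, and it avoids $\infty$ and the discs around all terminals other than $u,v$.

If $u$ or $v$ is not a terminal, extend the homotopy radially over its small disc, keeping the vertex in place. Doing this for all pairs of an optimal sequence in Definition 3 gives a sweep of cost $A_j$. □

### A.2 Lemma 10

*Proof.* We follow the tower construction as presented in [6, proof of Theorem 3.1], and count crossings where [13] measures area. Put the given map $f_0\colon\Delta\to Y_0=Y$ of a disc in general position. Its interior then lies in the interior of $Y$, and its $m$ crossings with $K$ are distinct points.

Given $f_i\colon\Delta\to Y_i$, let $V_i$ be a small regular neighbourhood of its image. If $V_i$ has a connected double cover, call it $Y_{i+1}$ and lift $f_i$ to $f_{i+1}$. Let $K_i$ be the preimage of $K$ in $Y_i$.

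For a fixed triangulation making $f_0$ simplicial, the number of simplices in the image increases with each lift. So the construction stops at some $V_h$ with no connected double cover. Then $H_1(V_h;\mathbb Z/2)=0$, and by duality all components of $\partial V_h$ are spheres.

The set $K_h\cap V_h$ consists of $m$ short arcs, so $K_h$ meets $\partial V_h$ in $2m$ points. The simple curve $f_h(\partial\Delta)$ divides one boundary sphere into two discs. One of them contains at most $m$ of these points. Pushing its interior into $V_h$ gives an embedded disc with the same boundary and at most $m$ crossings.

We now descend the tower. An embedded disc in $Y_{i+1}$ projects to an immersed disc in $Y_i$, by a map that is at most two-to-one and is injective on the boundary. In general position, its self-intersections are disjoint double circles that miss $K_i$.

Each double circle has two preimage circles in $\Delta$. Otherwise going around it would exchange the two sheets. By orientability this exchange would be a quarter turn, and $\Delta$ would contain a Möbius band.

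The two preimage circles bound discs $E,E'\subset\Delta$. If $E'\subset E$, replace the map on $E$ by the map on $E'$, and symmetrically if $E\subset E'$. If they are disjoint, exchange the maps on $E$ and $E'$. After rounding corners, we have an immersed disc with the same boundary and fewer double circles. It uses each part of the old disc at most once, so the number of crossings with $K_i$ does not increase.

Repeating this gives an embedded disc in $Y_i$, and finally one in $Y_0$, with at most $m$ crossings. □
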